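# How Far the Blessing Extends: Minimax Super Policy Learning with Many Recommendations from Logs of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-policy reads the recommendation of a behavior agent before acting, and so exploits information that the agent has and the data lack. We determine how far the rate and the oracle of single-stage super policy learning can be improved. We let the policy read $k$ independent recommendations, although the confounded logs hold only one per case. In the proximal model with $K$ actions, $d$ proxy levels, overlap constant $p$ and ill-posedness constants $\tau_Z,\tau_W$, the minimax regret from $n$ cases has order $\min\{1,\tau_Z\tau_W\sqrt{d(p^2+\Gamma)/n}\}$ for an explicit $\Gamma$. The constants depend only on $K$. At $k=1$, the order $p\sqrt{d/n}$ obtained by Wang, Shi and Qi therefore cannot be improved over this model. Their oracle can: with at most four actions, about $p$ recommendations cost no more data than one. For fixed $p$ and large $d$, $\Gamma$ grows like $k$ with two actions, $k\log k$ with three, and $k^{(K-1)/2}$ with more. In that regime, logging all $k$ recommendations improves the minimax rate if and only if $K\le 3$.

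## 1 Introduction

Human and AI decision makers often act on information that is never recorded. This confounds offline data, but it also makes their recommendations informative. Wang, Shi and Qi (2022), henceforth WSQ, use the recommendation as an input to the policy. Their *super-policy* is at least as good as both the behavior policy and the standard optimal policy. They identify it from two proxies of the confounder and prove a regret bound of order $p_{\max}\sqrt{\mathbb V/n}$. Here $p_{\max}$ measures overlap and $\mathbb V$ is a VC dimension.

One could try to improve this result by lowering the regret, or by competing with a stronger oracle. A single recommendation is one noisy draw from the agent's private assessment, so a natural stronger oracle asks the agent several times. We find the exact limit of both improvements for discrete proxies.

### 1.1 Motivating Examples

**Sampling the machine again.** A generative model reads a case file and proposes an action. Past records keep one proposal and two coarse measurements of the case. At deployment, the model can cheaply be sampled many times.

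**Asking a second clinician.** Each past patient was treated by one clinician drawn from a large pool. The hospital now plans to consult a panel from the same pool and must decide how to act on a split vote.

**Summary.** In both examples the decision maker must learn what disagreement means from data in which no disagreement appears.

### 1.2 Contribution: The Price of a Stronger Oracle

We make three contributions. First, we prove a sharp stability inequality that bounds the error in the value of any $k$-recommendation policy by the error in single-recommendation moments (Theorem 3.1). It needs no separation between latent states.

Second, we find the minimax regret in all of $n,k,d,p,\tau_Z,\tau_W$, with no logarithmic gap (Theorem 5.1). One fitted model attains it for every $k$. Table 1 displays the rate, which has critical logarithms at three and at five actions.

Third, we determine when it pays to record the whole panel (Theorem 5.2).

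**Table 1.** The factor $p^2+\Gamma$ in the sample complexity when $d\ge k^{(K-1)/2}$.

| Actions | Order of $p^2+\Gamma$ | Order of the largest $k$ with the rate of $k=1$ |
|---|---|---|
| $K=2$ | $p^2+pk$ | $p$ |
| $K=3$ | $p^2+pk\log(2+k/p)$ | $p$ |
| $K=4$ | $p^2+p^{1/2}k^{3/2}$ | $p$ |
| $K=5$ | $p^2+k^2\log p$ | $p/\sqrt{\log p}$ |
| $K\ge6$ | $p^2+k^{(K-1)/2}$ | $p^{4/(K-1)}$ |

### 1.3 Related Work

Policies that use the agent's intended action appear in Bareinboim et al. (2015), Stensrud et al. (2024) and WSQ. Laurendeau et al. (2026) study a sequential version. All use one recommendation per decision. Corvelo Benz and Gomez Rodriguez (2022) predict second opinions from a structural model of the experts. Liu (2026) shows that, without further structure, $J$ recorded votes per item do not identify the accuracy of larger majorities. We know of no published regret bound, upper or lower, for our problem with $k\ge2$.

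Our model is that of proximal causal inference (Kuroki and Pearl, 2014; Miao et al., 2018). We measure proxy strength by the norm of a left inverse, as Chen et al. (2023) do for POMDPs. The principle that products of observable matrices extrapolate to unobserved moments is known. Hsu et al. (2012) use it for hidden Markov models, with a sample size quadratic in the sequence length, and Mazaheri et al. (2024) use it for moments of latent treatment effects. Saha et al. (2026) instead recover the latent mixture from three proxies. What is new here is the exact cost of the extrapolation.

The upper bound borrows an idea from quasi-commutator estimates for commuting operators (Nazarov and Peller, 2013): write an increment of a function as a sum of coordinate increments times Schur multipliers. In our problem the function changes from row to row, and this causes the dependence on $K$. Minimum distance fitting and Assouad's method are classical (Yatracos, 1985; Tsybakov, 2009).

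## 2 Super Policy Learning with a Panel

### 2.1 Panel Super-policies for Contextual Bandits

Let $U$ be an unobserved feature with finite support and law $\mu$. The action proxy $Z$ and the reward proxy $W$ take values in $[d]=\{1,\dots,d\}$. The potential rewards are $R(a)\in[0,1]$ for $a\in[K]$, where $K\ge2$. Put $D=K-1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$.

**Assumption 1.** Given $U$, the objects $Z$, $(W,R(1),\dots,R(K))$, $A_1,A_2,\dots$ are mutually independent, and each recommendation $A_l$ has law $\pi^b(\cdot\mid U)$.

**Assumption 2 (Overlap).** Every *profile* $\pi^b(\cdot\mid u)$ lies in the set $\Sigma$ of probability vectors with all coordinates at least $1/p$.

The smallest valid $p$ is the quantity $p_{\max}$ of WSQ. A discrete observed feature $S$ is covered by appending it to each of $U$, $Z$ and $W$.

The data are $n$ independent copies of $(Z,W,A_1,R)$, where $R=R(A_1)$. Let $\Omega_k$ be the class of all randomized policies $\nu(a\mid z,\mathbf a)$ with $\mathbf a\in[K]^k$. Define
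$$
\mathcal V(\nu)=\sum_a\mathbb E[R(a)\nu(a\mid Z,A_{1:k})],\qquad 
\mathcal V_k^*=\max_{\nu\in\Omega_k}\mathcal V(\nu),\qquad 
\mathrm{Regret}_k(\nu)=\mathcal V_k^*-\mathcal V(\nu).
$$
Then $\mathcal V_0^*$ is the standard optimal value and $\mathcal V_1^*$ is the value of the super-policy of WSQ. A policy may ignore inputs, so $\mathcal V_0^*\le\mathcal V_1^*\le\mathcal V_2^*\le\cdots$.

### 2.2 An Illustrative Example on Repeated Recommendations

Let $U$ be a fair bit, $R(1)=U$ and $R(2)=1-U$. Each proxy is binary and equals $U$ with probability $9/16$. The agent recommends action 1 with probability $(1+U)/p$, for an integer $p\ge4$.

Here $\mathcal V_0^*=0.5625$. The recommendation equals 2 with probability at least $1-2/p$, so $\mathcal V_1^*\le\mathcal V_0^*+2/p$. With $k=p$, take action 1 whenever any member of the panel recommends it. This gives
$$
\mathcal V_p^*\ge\tfrac12+\tfrac12\{(1-1/p)^p-(1-2/p)^p\}\ge\tfrac12+\tfrac12\{(3/4)^4-e^{-2}\}>0.59 .
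$$
One recommendation gains $O(1/p)$, while $p$ recommendations gain a constant. Theorem 5.1 shows that the two oracles are learned at the same minimax rate.

## 3 Causal Identification for Panel Super Policies

### 3.1 Identification from One Recommendation

Define matrices $\mathsf Z(z,u)=\mathbb P(Z=z\mid U=u)$ and $\mathsf W(w,u)=\mathbb P(W=w\mid U=u)$. Write $\|\cdot\|_{1\to1}$ for the largest absolute column sum.

**Assumption 3 (Quantitative Completeness).** The matrices $\mathsf Z,\mathsf W$ have left inverses with $\|\mathsf Z^+\|_{1\to1}\le\tau_Z$ and $\|\mathsf W^+\|_{1\to1}\le\tau_W$.

In particular, $U$ has at most $d$ values and $\tau_Z,\tau_W\ge1$. With $r_a(u)=\mathbb E[R(a)\mid U=u]$, the vector $(\mathsf W^+)^\top r_a$ is a bridge function in the sense of WSQ, bounded by $\tau_W$. Let $\mathcal P$ be the class of models satisfying Assumptions 1–3.

The observable moments that we use are
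$$
P_a(z,w)=\mathbb P(Z=z,W=w,A_1=a),\qquad b_a(z)=\mathbb E[R\,\mathbb I(Z=z,A_1=a)].
$$
For a matrix $X$, let $\|X\|_\square$ be the maximum of $|f^\top Xg|$ over complex vectors with entries of modulus at most one. Compare two models by
$$
\eta(\mathbb P,\mathbb P')=\sum_a\big(\|P_a-P_a'\|_\square+\|b_a-b_a'\|_1\big).
$$
Finally, define
$$
h=\sqrt{k/p},\qquad \delta_m=\frac{m(m+h)}{k},\qquad M=\big\lfloor\min\{\sqrt k,d^{1/D}\}\big\rfloor,\qquad \Gamma=\sum_{m=1}^M\frac{m^{D-1}}{\delta_m^2}. \tag{1}
$$

**Theorem 3.1 (Stable Identification).** For all $\mathbb P,\mathbb P'\in\mathcal P$ and all $k\ge1$,
$$
\sup_{\nu\in\Omega_k}|\mathcal V'(\nu)-\mathcal V(\nu)|\lesssim\tau_Z\tau_W\sqrt{p^2+\Gamma}\;\eta(\mathbb P,\mathbb P').
$$

To interpret $\Gamma$, start from a corner of $\Sigma$. Moving a vote count by $m$ standard deviations requires a change of order $\delta_m$ in the profile. At that distance the panel can distinguish about $m^{D-1}$ profiles. The logs see each of them only through a difference of size $\delta_m$, so each contributes $\delta_m^{-2}$.

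### 3.2 What if the agent sees the action proxy?

WSQ define the behavior policy as a function of $(S,U)$, as we do. Their identification assumptions also permit it to depend on $Z$. That freedom is lost at $k=2$.

**Proposition 3.1.** There are two binary models satisfying Assumptions 1–3 of WSQ, with recommendations i.i.d. given $(U,Z)$, for which the following holds. For every $n$, every learner has $\mathbb E\,\mathrm{Regret}_2\ge1/108$ in one of the two models.

## 4 Estimation and Algorithm

Theorem 3.1 suggests matching the observed moments and then planning in the fitted model.

> **Algorithm 1.**
> 1. Compute the empirical versions of $P_a$ and $b_a$, denoted collectively by $\mathbb P_n$.
> 2. From a fixed countable $\eta$-dense subset of $\mathcal P$, choose $\hat{\mathbb P}$ minimizing $\eta(\cdot,\mathbb P_n)$ to within $1/n$.
> 3. For any $k$, output a policy $\hat\nu_k\in\Omega_k$ that is optimal under $\hat{\mathbb P}$.

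**Theorem 4.1.** For every $\mathbb P\in\mathcal P$, with probability at least $1-\alpha$, simultaneously for all $k\ge1$,
$$
\mathrm{Regret}_k(\hat\nu_k)\lesssim\tau_Z\tau_W\sqrt{\frac{(p^2+\Gamma)\{d+\log(1/\alpha)\}}{n}} .
$$

The fitted latent states need not be close to the true ones. The guarantee is statistical, and we make no claim about running time.

## 5 Panel Super-policy Learning with Minimax Regret

Throughout this section, $d\ge4K$, $p\ge2K$ and $\tau_Z,\tau_W\ge8$.

### 5.1 Logs with One Recommendation

Let $\mathfrak R_{n,k}=\inf_{\hat\nu}\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathrm{Regret}_k(\hat\nu)$, where the infimum is over all learners with output in $\Omega_k$.

**Theorem 5.1 (Minimax Regret).** For all $n,k\ge1$,
$$
\mathfrak R_{n,k}\asymp\min\Big\{1,\ \tau_Z\tau_W\sqrt{\frac{d\,(p^2+\Gamma)}{n}}\Big\}.
$$

At $k=1$ we have $\Gamma\le1$, so the rate is $\tau_Z\tau_W\,p\sqrt{d/n}$. Tabular function classes have VC dimension of order $d$. For fixed proxy strength, this is therefore the order in Theorem 5.1 of WSQ, and no method improves it over $\mathcal P$. In particular, $p$ cannot be replaced by the $\sqrt p$ that inverse weighting would give if $U$ were logged. Our hard models satisfy the identification assumptions of WSQ. We do not claim that $\mathcal P$ coincides with the class defined by their supplementary regularity conditions.

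At the other extreme, $\Gamma\ge\delta_1^{-2}\gtrsim pk$ when $k\ge p$. Thus the value of every panel policy is identified, but no sample size makes the regret small for all $k$ at once.

### 5.2 Does it help to log the whole panel?

Let $\mathfrak R^{\rm all}_{n,k}$ be the minimax regret when each record is $(Z,W,A_{1:k},R(A_1))$.

**Theorem 5.2.** For all $n,k\ge1$,
$$
\min\Big\{1,\sqrt{\frac{dM^D}{n}}\Big\}\lesssim\mathfrak R^{\rm all}_{n,k}\lesssim\tau_Z\tau_W\sqrt{\frac{d\,p\,(p+M^D)}{n}} .
$$

The two bounds match when $p,\tau_Z,\tau_W$ are fixed. Comparing them with Table 1 gives the following.

**Corollary 5.1.** Fix $p,\tau_Z,\tau_W$ and let $d\ge k^{(K-1)/2}$. Logging the whole panel divides the number of cases needed for a given small regret by a factor of order $\sqrt k$ if $K=2$, order $\log(1+k)$ if $K=3$, and order one if $K\ge4$. Here the constants may also depend on $p,\tau_Z,\tau_W$.

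## 6 Conclusion

In the discrete proximal model, the order of the regret bound of WSQ is optimal, while their oracle can be strengthened at the exact price $\Gamma$. Three questions remain open. The first is whether an efficient algorithm attains the rate. The second is how the rate changes if the reward is independent of $W$ given $U$, since our lower bound uses this dependence. The third is the rate for sequential decisions.

## Supplementary Material

For $\zeta\in\mathbb C^K$ and $\mathbf a\in[K]^k$, write $\zeta^{\mathbf a}=\prod_l\zeta_{a_l}$. Let $N_a$ be the number of entries of $\mathbf a$ equal to $a$.

### S1 Proof of Theorem 3.1

Since $\delta_m$ increases in $m$ and $\delta_M\le2$,
$$
M^D/4\le M^D\delta_M^{-2}\le D\,\Gamma. \tag{2}
$$
Call $G(\zeta)=\sum_{\mathbf a}f(\mathbf a)\zeta^{\mathbf a}$ a *vote polynomial* if $|f|\le1$.

**Lemma S1.** Let $H$ be a matrix with at most $d$ columns. Give each row $u$ a vote polynomial $G_u$ and a point $x_u\in\Sigma$. Give each column $v$ a point $y_v\in\Sigma$ and a number $\beta_v\in[-1,1]$. Put $C_a(u,v)=H(u,v)(y_{v,a}-x_{u,a})$. Then

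(a) $\big|\sum_{u,v}H(u,v)G_u(y_v)\beta_v\big|\lesssim M^{D/2}\|H\|_\square$;

(b) $\big|\sum_{u,v}H(u,v)\{G_u(y_v)-G_u(x_u)\}\beta_v\big|\lesssim\sqrt\Gamma\sum_a\|C_a\|_\square$.

*Proof.* Split the columns into $K$ groups according to a largest coordinate of $y_v$. Deleting columns does not increase $\|\cdot\|_\square$, so we may treat one group and assume $y_{v,K}\ge1/K$. Identify a point with its first $D$ coordinates by setting $\zeta_K=1-\sum_{a\le D}\zeta_a$.

Let $\iota(y)=(\lfloor\sqrt{ky_a}\rfloor)_{a\le D}$, and call $Q_j=\{v:\iota(y_v)=j\}$ a cell. There are at most $\min\{d,(\sqrt k+1)^D\}\le(4M)^D$ nonempty cells. For each, fix $c=c^j\in\{y_v:v\in Q_j\}$ and put
$$
\rho_a=(2j_a+1)/k\le3/\sqrt k,\qquad \mathbb D_j(t)=\{\zeta\in\mathbb C^D:|\zeta_a-c_a|\le t\rho_a\text{ for all }a\le D\}.
$$
Every $y_v$ with $v\in Q_j$ lies in $\mathbb D_j(1)$.

*Step 1: vote polynomials are bounded on $\mathbb D_j(196)$.* Using $2c_a|\zeta_a|\le|\zeta_a|^2+c_a^2$ for the second bound, we have
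$$
|\zeta_a|-\operatorname{Re}\zeta_a\le\min\{2|\zeta_a-c_a|,\ |\zeta_a-c_a|^2/(2c_a)\}.
$$
On $\mathbb D_j(196)$ the right side is $O(1/k)$ for every $a$:

- If $a\le D$ and $j_a=0$, use the first bound.
- If $a\le D$ and $j_a\ge1$, use the second with $c_a\ge j_a^2/k$.
- If $a=K$, use the second with $c_K\ge1/K$ and $|\zeta_K-c_K|\lesssim k^{-1/2}$.

The real parts sum to one. Therefore
$$
1\le\sum_{a\le K}|\zeta_a|\le1+C/k,\qquad |G(\zeta)|\le\Big(\sum_{a\le K}|\zeta_a|\Big)^k\lesssim1. \tag{3}
$$

*Step 2: a multiplier bound.* Suppose $s_{uj}$ is holomorphic near $\mathbb D_j(2)$ and bounded on it by $\lambda_{uj}$, with $\sum_j\lambda_{uj}^2\le\lambda^2$ for every $u$. We claim that for every complex matrix $X$,
$$
\Big|\sum_{u,j}\sum_{v\in Q_j}X(u,v)s_{uj}(y_v)\beta_v\Big|\le2^{D+1}\lambda\|X\|_\square. \tag{4}
$$
For $v\in Q_j$ put $t_v=((y_{v,a}-c_a)/\rho_a)_{a\le D}\in[-1,1]^D$. By Cauchy's estimates, $s_{uj}(y_v)=\sum_{\alpha\in\mathbb N_0^D}s_{uj\alpha}t_v^\alpha$ with $|s_{uj\alpha}|\le2^{-|\alpha|}\lambda_{uj}$.

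Fix $\alpha$ and let $X_{uj}=\sum_{v\in Q_j}X(u,v)t_v^\alpha\beta_v$. Khintchine's inequality states that $(\sum_j|z_j|^2)^{1/2}\le2\,\mathbb E|\sum_j\varepsilon_jz_j|$ for complex $z_j$ and independent fair signs $\varepsilon_j$. Together with Cauchy–Schwarz, it gives
$$
\sum_{u,j}|s_{uj\alpha}X_{uj}|\le2^{1-|\alpha|}\lambda\,\mathbb E\sum_u\Big|\sum_j\varepsilon_jX_{uj}\Big|\le2^{1-|\alpha|}\lambda\|X\|_\square .
$$
Summing over $\alpha$ proves (4). Taking $s_{uj}=G_u$ proves (a).

*Step 3: division.* Fix $u$ and $j$. Write $x=x_u$, $G=G_u$ and $m=\|\iota(x)-j\|_\infty$. We construct functions $s^a$, holomorphic near $\mathbb D_j(2)$, such that on that set
$$
G(\zeta)-G(x)=\sum_{a\le D}s^a(\zeta)(\zeta_a-x_a),\qquad |s^a|\lesssim1/\delta_{\max(m,1)}. \tag{5}
$$

Suppose $m\ge13$, and choose a coordinate $a$ attaining $m$. Put $T=\sqrt{kx_a}+\sqrt{kc_a}$. The two square roots are at least $h$ and differ by at least $m-1$. Hence
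$$
k|x_a-c_a|\ge(m-1)T,\qquad T\ge m-1+2h,\qquad k\rho_a\le3T .
$$
It follows that $|x_a-c_a|\ge4\rho_a$, and so $|\zeta_a-x_a|\ge|x_a-c_a|/2\ge\delta_m/4$ on $\mathbb D_j(2)$. Take $s^a=\{G(\zeta)-G(x)\}/(\zeta_a-x_a)$ and set the other functions to zero.

Suppose $m\le12$. Then $k|x_a-c_a|\le13(2j_a+15)\le195k\rho_a$, so $x\in\mathbb D_j(195)$. Take $s^a(\zeta)=\int_0^1\partial_aG(x+t(\zeta-x))\,dt$. By (3) and Cauchy's estimate, $|s^a|\lesssim1/\rho_a$. Also $k\rho_a\ge j_a+1\ge\max(1,h)$, so $\rho_a\ge\delta_1/2$. This proves (5).

*Step 4: counting.* For fixed $u$, there is at most one cell with $m=0$, and there are $O(m^{D-1})$ cells at each distance $m\ge1$. Cells with $m\le M$ therefore contribute $O(\Gamma)$ to $\sum_j\delta_{\max(m,1)}^{-2}$. The others contribute at most $(4M)^D\delta_M^{-2}\lesssim\Gamma$, by (2). Substitute (5) and apply (4) to each $C_a$ to obtain (b). ∎

*Proof of Theorem 3.1.* Let $u$ index the states of $\mathbb P$, with profiles $x_u$, and let $v$ index those of $\mathbb P'$, with profiles $y_v$. Put $\mathsf N=\operatorname{diag}(\mu)$ and $\Pi_a=\operatorname{diag}(x_{u,a})$, and use primes for $\mathbb P'$. Assumption 1 gives $P_a=\mathsf Z\Pi_a\mathsf N\mathsf W^\top$ and $b_a=\mathsf Z\Pi_a\mathsf Nr_a$. Define
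$$
H=\mathsf N\mathsf W^\top(\mathsf W'^{+})^\top,\qquad B_a=(P_a'-P_a)(\mathsf W'^{+})^\top=\mathsf Z'\mathsf N'\Pi_a'-\mathsf Z\Pi_aH .
$$
Then $\sum_a\|B_a\|_\square\le\tau_W\eta$, and $B:=\sum_aB_a=\mathsf Z'\mathsf N'-\mathsf ZH$. Direct substitution gives
$$
\mathsf Z(H\Pi_a'-\Pi_aH)=B_a-B\Pi_a',\qquad \mathsf Z\Pi_a(Hr_a'-\mathsf Nr_a)=b_a'-b_a-B_ar_a'. \tag{6}
$$
The matrix $H\Pi_a'-\Pi_aH$ is the $C_a$ of Lemma S1. Applying $\mathsf Z^+$ and Assumption 2,
$$
\|C_a\|_\square\le2\tau_Z\tau_W\eta,\qquad \|Hr_a'-\mathsf Nr_a\|_1\le p\,\tau_Z\tau_W\eta. \tag{7}
$$

Given $\nu\in\Omega_k$, define vote polynomials $F_{a,z}(\zeta)=\sum_{\mathbf a}\nu(a\mid z,\mathbf a)\zeta^{\mathbf a}$ and $G_{a,u}=\sum_z\mathsf Z(z,u)F_{a,z}$. Then
$$
\mathcal V'(\nu)=\sum_{a,z,v}(\mathsf Z'\mathsf N')(z,v)F_{a,z}(y_v)r_a'(v),\qquad \mathcal V(\nu)=\sum_{a,u}G_{a,u}(x_u)\mu(u)r_a(u).
$$
Since $\mathsf Z'\mathsf N'=B+\mathsf ZH$,
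$$
\begin{aligned}
\mathcal V'(\nu)-\mathcal V(\nu)={}&\sum_{a,z,v}B(z,v)F_{a,z}(y_v)r_a'(v)\\
&+\sum_{a,u,v}H(u,v)\{G_{a,u}(y_v)-G_{a,u}(x_u)\}r_a'(v)\\
&+\sum_{a,u}G_{a,u}(x_u)(Hr_a'-\mathsf Nr_a)(u).
\end{aligned} \tag{8}
$$
By Lemma S1 and (7), the three terms are $O(M^{D/2}\tau_W\eta)$, $O(\sqrt\Gamma\,\tau_Z\tau_W\eta)$ and $O(p\,\tau_Z\tau_W\eta)$. Now use (2). ∎

### S2 Proof of Proposition 3.1

Code the actions and proxies by $\pm1$. For $\theta=\pm1$, let $U=2\theta/3$ with probability $1/3$ and $U=-\theta/3$ otherwise. Its first three moments are $0$, $2/9$ and $2\theta/27$. Let $Z$ be an independent fair sign. Given $(U,Z)$, draw $W,A_1,A_2$ independently with means $U,ZU,ZU$. Set $R(+1)=(1+W)/2$ and $R(-1)=1/2$.

In both models $\mathbb P(z,w,a)=(1+\frac29zwa)/8$, so the data have the same law. The independence and positivity conditions of WSQ hold by construction, and the reward itself is a bridge function. Their two completeness conditions hold because the matrices $(1+azu)_{z,u}$ and $(1+\frac29zwa)_{z,w}$ are invertible.

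In each of the four cells $(z,a_1,a_2)$ with $a_1\ne a_2$,
$$
\mathbb E[\{R(+1)-R(-1)\}\mathbb I(\text{cell})]=\mathbb E[U(1-U^2)]/16=-\theta/216 .
$$
The regrets of any policy in the two models therefore sum to at least $4/216$. ∎

### S3 Proof of Theorem 4.1

Splitting the test vectors into real and imaginary parts shows that $\|X\|_\square$ is at most four times the maximum of $|f^\top Xg|$ over sign vectors. Likewise, $\|b\|_1$ is the maximum of $f^\top b$ over sign vectors. For fixed signs, each sampling error is a centered average of variables bounded by one. Hoeffding's inequality and a union bound over $K(4^d+2^d)$ choices give, with probability $1-\alpha$,
$$
\eta(\mathbb P,\mathbb P_n)\lesssim\sqrt{\{d+\log(1/\alpha)\}/n}.
$$
Next, $\eta(\mathbb P,\hat{\mathbb P})\le2\eta(\mathbb P,\mathbb P_n)+1/n$. The regret of $\hat\nu_k$ is at most twice the largest difference in value between $\mathbb P$ and $\hat{\mathbb P}$, so Theorem 3.1 completes the proof. Integrating the tail gives the upper bound in Theorem 5.1. ∎

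### S4 Proof of the Lower Bounds in Theorems 5.1 and 5.2

We perturb the laws of the two proxies in opposite directions. The perturbations almost cancel when one recommendation is seen, but not when $k$ are.

Let $\mathbf e_a$ denote the unit vectors, and define points of $\Sigma$ by
$$
x_0=(1/p,\dots,1/p,1-D/p),\qquad x_b=x_0+(\mathbf e_b-\mathbf e_K)/4\quad(1\le b\le D).
$$
A *design* consists of:

- a nonempty index set $\mathcal J$ with $|\mathcal J|\le d/4$, and an action $a_*$;
- probability vectors $(\lambda_{j0},\dots,\lambda_{jD})$ with $e_j:=1-\lambda_{j0}>0$, for $j\in\mathcal J$;
- pairwise disjoint sets $E_j\subset[K]^k$, for $j\in\mathcal J$.

Put $y_j=\sum_b\lambda_{jb}x_b$, $\omega_{jb}=y_{j,a_*}/x_{b,a_*}$ and $\Lambda=\sum_je_j^{-2}$. The design is *admissible* if, for all $j$ and $b$,
$$
\omega_{jb}\le4,\qquad\Big|\sum_{\mathbf a\in E_j}\Big(y_j^{\mathbf a}-\sum_{b'}\lambda_{jb'}\omega_{jb'}x_{b'}^{\mathbf a}\Big)\Big|\ge\frac18. \tag{9}
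$$

**Lemma S2.** For any admissible design,
$$
\mathfrak R_{n,k}\gtrsim\min\{1,\tau_Z\tau_W\sqrt{d\Lambda/n}\},\qquad \mathfrak R_{n,k}^{\rm all}\gtrsim\min\{1,\sqrt{d|\mathcal J|/n}\}.
$$

*Proof. Step 1: the models.* Let $L=\lfloor d/(4K)\rfloor$, $\sigma_Z=4/\tau_Z$ and $\sigma_W=4/\tau_W$. Fix $0<\epsilon\le1/5$ and a positive probability vector $(\gamma_j)_{j\in\mathcal J}$. There are two kinds of latent states:

- *anchors* $(i,s,b)\in[L]\times\{\pm1\}\times\{0,\dots,D\}$, with mass $1/(4KL)$ and profile $x_b$;
- *targets* $[j,t]\in\mathcal J\times\{\pm1\}$, with mass $\gamma_j/4$ and profile $y_j$.

There are at most $d$ states, and the proxies use the same labels.

For $\theta\in\{\pm1\}^{[L]\times\mathcal J}$, define a preliminary proxy $Z^\circ$ by
$$
\mathbb P_\theta(Z^\circ=z\mid u)=\tfrac34\mathbb I(z=u)+\tfrac14\mu(z)\{1+\epsilon\theta_{ij}st\lambda_{jb}\}.
$$
The $\epsilon$ term is present only when $u=[j,t]$ and $z=(i,s,b)$. Obtain $Z$ by blurring $Z^\circ$: with probability $1-\sigma_Z$, the coordinate $b$ of an anchor label is redrawn uniformly.

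Let $Y$ be a sign, and set $R(a_*)=(1+Y)/2$ and $R(a)=1/2$ for $a\ne a_*$. The law of $(W,Y)$ at $(w,\xi)$ is
$$
\begin{aligned}
\mathbb P_\theta(w,\xi\mid[j,t])&=\tfrac3{16}\{1+t(\sigma_Wt'+\xi/2)\}+\tfrac18\mu(w),\\
\mathbb P_\theta(w,\xi\mid(i,s,b))&=\tfrac38\mathbb I\{w=(i,s,b)\}+\tfrac18\mu(w)\{1-\epsilon\theta_{ij}s\lambda_{jb}(\sigma_Wt'+\omega_{jb}\xi/2)\}.
\end{aligned}
$$
In the first line, the $\frac3{16}$ term is present only when $w=[j,t']$ with the same $j$. In the second, the $\epsilon$ term is present only when $w$ is a target label $[j,t']$. Since $\sigma_W\le1/2$ and $\omega_{jb}\le4$, these are probability laws, and the last bracket is at least $1/2$. Complete the model by the independence in Assumption 1.

Each of $\mathsf Z,\mathsf W$ has the form $\{\sigma I+(1-\sigma)E\}(\frac34I+\frac14Q)$. Here $Q$ is column stochastic, and $E$ is the idempotent kernel that redraws $b$ (for $Z$) or $t$ (for $W$). The first factor has inverse $\sigma^{-1}I-(\sigma^{-1}-1)E$, of norm at most $2/\sigma$. By a Neumann series, the second has an inverse of norm at most 2. Hence $\mathbb P_\theta\in\mathcal P$.

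*Step 2: the cancellation.* Let $\mathbb P_0$ be the model with $\epsilon=0$. Consider the law of $(Z^\circ,W,Y)$ together with any number of recommendations $\mathbf a$. Each latent state has only one perturbed factor. Summing over the latent sign shows that $\mathbb P_\theta-\mathbb P_0$ vanishes unless $z=(i,s,b)$ and $w=[j,t']$, where it equals
$$
\tfrac3{32}\epsilon\,\mu(z)\mu(w)\,\theta_{ij}s\,\lambda_{jb}\Big\{\sigma_Wt'(y_j^{\mathbf a}-x_b^{\mathbf a})+\tfrac\xi2(y_j^{\mathbf a}-\omega_{jb}x_b^{\mathbf a})\Big\}. \tag{10}
$$
The $y_j$ terms come from the targets and the $x_b$ terms from the anchors.

*Step 3: information in one recommendation.* A record is a function of $(Z,W,\tilde Y,A_1)$, where $\tilde Y=Y$ if $A_1=a_*$, and $\tilde Y$ is an independent fair sign otherwise. If $a=a_*$, the $\xi$ term of (10) is zero by the definition of $\omega_{jb}$. Otherwise it averages out.

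The remaining term sums to zero over $b$, so blurring multiplies it by $\sigma_Z$. The perturbation of the record is thus
$$
\tfrac3{32}\epsilon\sigma_Z\sigma_W\,\mu(z)\mu(w)\,\theta_{ij}st'\,\lambda_{jb}(y_{j,a}-x_{b,a}),\qquad\text{where } |\lambda_{jb}(y_{j,a}-x_{b,a})|\le e_j .
$$
For every $a$, some $b$ has $x_{b,a}\ge1/4$. The anchors with that $b$ have total mass $1/(2K)$, so
$$
\mathbb P_\theta(z,w,\tilde\xi,a)\ge\frac1{2K}\cdot\frac14\cdot\frac{\mu(z)}4\cdot\frac{\mu(w)}{16}.
$$
Flipping $\theta_{ij}$ affects only pairs $(z,w)$ of total $\mu\otimes\mu$ mass $\gamma_j/(4L)$. The divergence between the two laws of one record therefore satisfies
$$
\chi^2\lesssim\epsilon^2\sigma_Z^2\sigma_W^2\gamma_je_j^2/L. \tag{11}
$$

*Step 4: information in the whole panel.* Give the learner $(Z^\circ,W,Y,A_{1:k})$, from which it can simulate a full record. On the cells in (10), the states $U=z$ and $U=[j,\pm1]$ contribute mass at least $\frac3{64}\mu(z)\mu(w)(x_b^{\mathbf a}+y_j^{\mathbf a})$. The modulus of (10) is at most $C\epsilon$ times this quantity. Flipping $\theta_{ij}$ now gives
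$$
\chi^2\lesssim\epsilon^2\gamma_j/L. \tag{12}
$$

For the first claim, take $\gamma_j=e_j^{-2}/\Lambda$ and $\epsilon=c\min\{1,\tau_Z\tau_W\sqrt{L\Lambda/n}\}$. For the second, take $\gamma_j=1/|\mathcal J|$ and $\epsilon=c\min\{1,\sqrt{L|\mathcal J|/n}\}$. The total variation between samples of size $n$ is at most $\sqrt{n\chi^2/2}$. By (11) or (12), a small constant $c$ makes it at most $1/80$ for every flip.

*Step 5: regret.* Let $T_\theta(z,\mathbf a)=\mathbb E_\theta[Y\,\mathbb I(Z=z,A_{1:k}=\mathbf a)]$ and $\phi=2\hat\nu(a_*\mid\cdot)-1$. Then
$$
\mathrm{Regret}_k(\hat\nu)=\tfrac14\sum_{z,\mathbf a}(|T_\theta|-\phi T_\theta)(z,\mathbf a).
$$
All summands are nonnegative, so we keep only anchor labels $z$. For these, $T_0=0$ by symmetry in $t$, and (10) yields
$$
T_\theta((i,s,b'),\mathbf a)=\frac{3\epsilon s}{256KL}\sum_j\gamma_j\theta_{ij}g_j(b',\mathbf a),
$$
where
$$
g_j(b',\mathbf a)=\sum_b\Big\{\sigma_Z\mathbb I(b=b')+\frac{1-\sigma_Z}K\Big\}\lambda_{jb}(y_j^{\mathbf a}-\omega_{jb}x_b^{\mathbf a}).
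$$
By (9), $\|g_j\|_1\le5$ and $\sum_{b'}\sum_{\mathbf a\in E_j}|g_j(b',\mathbf a)|\ge1/8$.

Draw $\theta$ uniformly and fix $(i,s)$. For $\mathbf a\in E_j$, apply Jensen's inequality conditionally on $\theta_{ij}$. Since the $E_j$ are disjoint,
$$
\mathbb E\sum_{b',\mathbf a}\Big|\sum_j\gamma_j\theta_{ij}g_j(b',\mathbf a)\Big|\ge\sum_j\gamma_j\sum_{b'}\sum_{\mathbf a\in E_j}|g_j(b',\mathbf a)|\ge\frac18 .
$$
The statistic $X_j=s\sum_{b',\mathbf a}\phi((i,s,b'),\mathbf a)g_j(b',\mathbf a)$ is bounded by 5. The total variation bound gives $\mathbb E[\theta_{ij}X_j]\le5/80=1/16$. Summing over the $2L$ pairs $(i,s)$, the average regret is at least
$$
\frac14\cdot2L\cdot\frac{3\epsilon}{256KL}\Big(\frac18-\frac1{16}\Big)\gtrsim\epsilon .
$$
Since $L\asymp d$, the lemma follows. ∎

It remains to supply two designs.

**The overlap design.** Take a single index $j$, with $a_*=1$, $E_j=[K]^k$, $\lambda_{j1}=2/p$ and $\lambda_{j0}=1-2/p$. Then $y_{j,1}=3/(2p)$, every $\omega_{jb}$ is at most $3/2$, and
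$$
\sum_b\lambda_{jb}\omega_{jb}=\frac32\Big(1-\frac2{p+4}\Big)\ge\frac98 .
$$
The design is admissible, with $\Lambda=p^2/4$.

**The lattice design.** Put $\kappa=4K$ and $c_0=512K^2$. If $\sqrt k<c_0$, then $\Gamma$ and $M$ are bounded, and the overlap design proves both lower bounds. So assume $\sqrt k\ge c_0$.

If $M\ge c_0$, let $M'=\lfloor M/c_0\rfloor$ and $\mathcal J=\{0,\dots,M'\}^D\setminus\{0\}$. Otherwise let $\mathcal J=\{(1,0,\dots,0)\}$. In both cases $|\mathcal J|\le d/4$, $|\mathcal J|\asymp M^D$, and $\kappa\|j\|_\infty\le\sqrt k/(128K)$ for $j\in\mathcal J$. Take $a_*=K$ and
$$
\lambda_{jb}=\frac{4\kappa j_b(2h+\kappa j_b)}k\quad(1\le b\le D),\qquad 
E_j=\big\{\mathbf a:|\sqrt{N_b}-h-\kappa j_b|<\kappa/2\text{ for }1\le b\le D\big\}.
$$
Since $2h\le\sqrt k$, we have $e_j=\sum_{b\ge1}\lambda_{jb}\le1/16$. Also $y_{j,b}=(h+\kappa j_b)^2/k$ for $b\le D$. Moreover $\omega_{j0}\le1$, and $\omega_{jb}\le4$ because $x_{b,K}>1/4$.

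The sets $E_j$ are disjoint, including the set $E_0$ defined by the same formula. A binomial variable $N$ satisfies
$$
\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le\operatorname{Var}(N)/\mathbb EN\le1 .
$$
Hence $E_j$ has probability at least $1-4D/\kappa^2\ge3/4$ under $y_j$, and so does $E_0$ under $x_0$. The sum in (9) is therefore at least $3/4-1/4-4e_j\ge1/4$, and the design is admissible.

Finally, $e_j\lesssim\delta_{\|j\|_\infty}$. If $M<c_0$, then $\Lambda\gtrsim\delta_1^{-2}\gtrsim\Gamma$. Otherwise, at least $m^{D-1}$ indices have $\|j\|_\infty=m$ for each $m\le M'$, so
$$
\Lambda\gtrsim\sum_{m\le M'}m^{D-1}\delta_m^{-2}\gtrsim\Gamma .
$$
For the last step, compare the $m$th term of $\Gamma$ with the term indexed by $\lceil m/(2c_0)\rceil\le M'$, using that $\delta_m$ increases. Applying Lemma S2 to the two designs proves both lower bounds. ∎

### S5 Proof of the Upper Bound in Theorem 5.2

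For $\varphi\in\mathbb R$, define
$$
\Psi_\varphi(t)=\{1+t(e^{\mathrm i\varphi/\sqrt k}-1)\}^k,\qquad P_{a,\varphi}(z,w)=\mathbb E[e^{\mathrm i\varphi N_a/\sqrt k}\,\mathbb I(Z=z,W=w)].
$$
The matrix $P_{a,\varphi}$ is now observable. It factors like $P_a$, with $\operatorname{diag}\{\Psi_\varphi(x_{u,a})\}$ in place of $\Pi_a$.

Let $\varrho$ be the standard normal law plus a unit mass at a constant $\varphi_0$, chosen below. Add $\sum_a\int\|P_{a,\varphi}-P'_{a,\varphi}\|_\square\,d\varrho(\varphi)$ to $\eta$ and run Algorithm 1. The argument of Section S3, applied for each $\varphi$, gives $\mathbb E\,\eta(\mathbb P,\hat{\mathbb P})\lesssim\sqrt{d/n}$.

Put $C_{a,\varphi}(u,v)=H(u,v)\{\Psi_\varphi(y_{v,a})-\Psi_\varphi(x_{u,a})\}$. Since $|\Psi_\varphi|\le1$ on $[0,1]$, the derivation of (6) and (7) gives $\int\|C_{a,\varphi}\|_\square\,d\varrho\lesssim\tau_Z\tau_W\eta$.

In the notation of Step 3 of Lemma S1, we claim that on $\mathbb D_j(2)$
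$$
G(\zeta)-G(x)=\sum_{a\le D}\int s^{a,\varphi}(\zeta)\{\Psi_\varphi(\zeta_a)-\Psi_\varphi(x_a)\}\,d\varrho(\varphi),\qquad|s^{a,\varphi}|\lesssim\sqrt p, \tag{13}
$$
with holomorphic $s^{a,\varphi}$. Given (13), inequality (4) bounds the second term of (8) by $O(\sqrt{pM^D}\,\tau_Z\tau_W\eta)$. The other two terms are unchanged, and the theorem follows. To prove (13), let $\kappa_1$ be a large constant.

*Far case: $|x_a-c_a|\ge\kappa_1/\sqrt k$ for some $a\le D$.* Let $\Phi(\zeta_a)$ be the standard normal average of $e^{-\mathrm i\varphi\sqrt kx_a}\Psi_\varphi(\zeta_a)$. Then
$$
\Phi(\zeta_a)=\sum_{\mathbf a}\exp\{-(N_a-kx_a)^2/(2k)\}\,\zeta^{\mathbf a},\qquad\Phi(x_a)\ge7/8 .
$$
By (3), the probability vector $\bar\zeta$ proportional to $(|\zeta_b|)_{b\le K}$ satisfies $|\zeta^{\mathbf a}|\lesssim\bar\zeta^{\mathbf a}$ and $|\bar\zeta_a-c_a|\lesssim k^{-1/2}$. For large $\kappa_1$, Chebyshev's inequality under $\bar\zeta$ gives $|\Phi(\zeta_a)|\lesssim\kappa_1^{-2}+e^{-\kappa_1^2/8}$. Fix $\kappa_1$ so that $|\Phi(\zeta_a)|\le1/2$. For this $a$ and $\varphi\ne\varphi_0$, take
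$$
s^{a,\varphi}(\zeta)=e^{-\mathrm i\varphi\sqrt kx_a}\,\frac{G(\zeta)-G(x)}{\Phi(\zeta_a)-\Phi(x_a)},
$$
and set the other functions to zero.

*Near case.* Otherwise $|\zeta_a-x_a|\le(\kappa_1+6)/\sqrt k$ for all $a\le D$. Set $\varphi_0=1/(4\kappa_1+24)$. Then
$$
\Psi_{\varphi_0}(\zeta_a)=\Psi_{\varphi_0}(x_a)\{1+\beta(\zeta_a-x_a)\}^k,\qquad\beta=\frac{e^{\mathrm i\varphi_0/\sqrt k}-1}{1+x_a(e^{\mathrm i\varphi_0/\sqrt k}-1)} .
$$
Here $\varphi_0/2\le\sqrt k|\beta|\le2\varphi_0$, so $k|\beta(\zeta_a-x_a)|\le1/2$. Also $|\Psi_{\varphi_0}(x_a)|\ge1-\varphi_0^2/8$, since it is the characteristic function of a variable with variance at most $1/4$.

When $k|t|\le1/2$, the binomial expansion gives $|(1+t)^k-1|\ge k|t|/2$. The polynomial $\{\Psi_{\varphi_0}(\zeta_a)-\Psi_{\varphi_0}(x_a)\}/(\zeta_a-x_a)$ therefore has modulus $\gtrsim\sqrt k$ on $\mathbb D_j(2)$. Let $s^{a,\varphi_0}$ be the function $s^a$ of (5) divided by this polynomial, and let $s^{a,\varphi}=0$ for $\varphi\ne\varphi_0$. Since $|s^a|\lesssim1/\delta_1\le\sqrt{kp}$, this proves (13). ∎

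### S6 Derivation of Table 1

If $d\ge k^{D/2}$, then $M=\lfloor\sqrt k\rfloor\ge h$ and
$$
\Gamma=k^2\sum_{m\le M}\frac{m^{K-4}}{(m+h)^2}.
$$
Split the sum at $m=1+h$. For $K=2,3,4,5$ and $K\ge6$, its order is respectively
$$
\frac1{(1+h)^2},\qquad\frac{\log(2+h)}{(1+h)^2},\qquad\frac1{1+h},\qquad\log\{1+\min(k,p)\},\qquad k^{(K-5)/2}.
$$
Multiply by $k^2$, substitute $h^2=k/p$ and add $p^2$. For $K=5$ the logarithm may be replaced by $\log p$, because $k^2\log p\le p^2$ when $k\le\sqrt p$. ∎
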